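# Sharp Bounds on Direct and Total Causal Effects from Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The directed edges of a Maximal Ancestral Graph (MAG) can be labeled as pure-causal or possibly-confounded, and as direct-causal or possibly-indirect. These labels do not say how large an effect is. In this paper we determine exactly which effects are compatible with a positive discrete distribution, when arbitrary latent confounders are allowed and only acyclicity and faithfulness are assumed. If the distribution is faithful to a DAG, we parametrize all compatible interventional distributions, for all interventions at once. For general MAGs and their equivalence classes, the same description holds under a local condition on the bi-directed edges. Direct effects have sharp bounds in closed form. The sharp bounds for a single treatment are the values of a sequential decision problem along a chain of possibly-confounded edges, and we compute them in polynomial time. The computation becomes NP-hard with a second treatment, or with one bi-directed edge at a child of the treatment.

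## 1 Introduction

A Maximal Ancestral Graph (MAG) (Richardson and Spirtes, 2002) records the independencies and ancestral relations of a causal system with latent variables. Many systems share one MAG, so an edge $X\to Y$ has several readings. Building on (Zhang, 2008), Borboudakis et al. (2012) call an edge **pure-causal** if no such system confounds it, and **direct-causal** if every such system contains it. Their motivation is quantitative: the first label should help to identify an effect, and the second should guarantee an effect when the other variables are held fixed. This raises the question of *which numerical effects are compatible with the data*.

Earlier work answers parts of this question. There are complete algorithms for deciding whether a Markov equivalence class identifies an effect (Jaber et al., 2019; Chen and Mooij, 2026). One can list the possible effects when there are no latent confounders (Maathuis et al., 2009), or list those that are identified by adjustment when there are (Malinsky and Spirtes, 2017). If the full causal diagram is known, sharp bounds are given by polynomial programs (Duarte et al., 2024), and sometimes by linear ones (Bellot, 2026). The closest work is (Bellot, 2024), which derives analytic bounds from an equivalence class. Those bounds are valid, but are not shown to be sharp in general.

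In this paper we find the exact sets. The reason they are tractable is that a confounder of $X\to Y$ can matter in only one way: it lets $Y$ notice that $X$ was moved from the value it would have taken. Once $Y$ notices, the data say nothing about its behavior. For two variables this is the argument of (Manski, 1990). We show that, away from bi-directed edges, the variables able to notice a treatment form a single **chain** with nested parent sets, and that every behavior of such a chain occurs in some compatible model.

For example, let $X$ be a fair bit, and let $W_1,\dots,W_m$ independently equal $X$ with probability $3/4$. No edge can be oriented from the data. The average effect of $X$ on any one $W_i$ can be anywhere in $[-1/4,\,3/4]$. Yet by Theorem 6 the possible effects on the mean of the $W_i$ are exactly
$$\left[\tfrac12-\tfrac{3}{4m},\ \tfrac12+\tfrac1{4m}\right].$$
Bounding each mechanism separately can therefore be loose by an arbitrarily large factor.

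## 2 Background

The observed variables form a set $\mathbf V$ of size $n$. Each has a finite domain with at least two values. We write $z$ for an assignment to $\mathbf V$, and $z_{\mathbf K}$ for its restriction to $\mathbf K$.

An *acyclic directed mixed graph* (ADMG) has directed and bi-directed edges and no directed cycle. A pair of vertices may carry both kinds of edge. Vertices joined by a bi-directed edge are *spouses*. A set is *connected* if it is connected by bi-directed edges, and a *district* is a maximal connected set. We write $pa$ for parents, and $\mathrm{fam}(\mathbf K)=\mathbf K\cup pa(\mathbf K)$. The set $An(\mathbf K)$ consists of $\mathbf K$ and its ancestors, and $\mathbf D$ is *ancestral* if $An(\mathbf D)=\mathbf D$. The induced subgraph is $G[\mathbf D]$.

**Definition 1** (Causal Model). A causal model on an ADMG $G$ has independent real latent variables and one equation $W=f_W(pa(W),L_W)$ for each $W\in\mathbf V$. Here $L_W$ collects the latent variables that *feed* $W$. Two vertices fed by the same latent variable must be spouses.

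Any acyclic system with latent variables has this form, with $G$ its latent projection. As in (Richardson and Robins, 2013), we work with the *natural values* $N_W(z)=f_W(z_{pa(W)},L_W)$. The interventional distributions are
$$P_{\mathbf A}(z):=P(z_{\mathbf V\setminus\mathbf A}\mid do(z_{\mathbf A}))=\Pr[N_W(z)=z_W\text{ for all }W\notin\mathbf A].\tag{1}$$
The model *generates* $P=P_\emptyset$. Every $m$-separation of $G$ is then an independence of $P$.

The MAG of $G$ joins two vertices if no set $m$-separates them. The edge is directed if one is an ancestor of the other, and bi-directed otherwise. The MAG has the same $m$-separations and ancestral relations as $G$. We use two standard facts (Richardson and Spirtes, 2002; Richardson, 2003).

**(F1)** Two vertices of an ancestral set $\mathbf D$ are $m$-connected given the rest of $\mathbf D$ if and only if both lie in $\mathrm{fam}(\mathbf K)$ for some district $\mathbf K$ of $G[\mathbf D]$.

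**(F2)** Vertices $U,W$ are non-adjacent in the MAG if and only if the rest of $An(\{U,W\})$ $m$-separates them.

**Definition 2** (Possibly-Confounded Edge). Let $X\to Y$ be an edge of a MAG $M$, and let $\mathbf K$ be the district of $X$ in $M[pa(Y)]$. The edge is *possibly-confounded* if $pa(\mathbf K)\subseteq pa(Y)$ and every spouse of $\mathbf K$ outside $\mathbf K$ is a spouse of $Y$. The set of such parents $X$ is denoted $\mathbf I(Y)$.

Since $M$ is ancestral, this says that every parent and spouse of $\mathbf K$ is adjacent to $Y$. These are therefore the *invisible* edges of (Zhang, 2008). Lemma 9 of that paper gives:

**(F3)** If $G$ has MAG $M$, and a bi-directed path of $G$ inside $An(Y)$ joins $X$ to $Y$, then $X\in\mathbf I(Y)$.

A vertex is *plain* if it has no spouse in $M$. For plain $W$ we write $W\prec Y$ if $\mathrm{fam}(W)\subseteq pa(Y)$. This is equivalent to $W\in\mathbf I(Y)$.

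A MAG is *reduced* if each of its bi-directed edges occurs in all Markov equivalent MAGs. These are the bi-directed edges of the Partial Ancestral Graph (PAG) of the class. An edge $U\to W$ is *covered* if $pa(W)=\mathrm{fam}(U)$ and its ends have the same spouses. The next fact is from (Zhang and Spirtes, 2005): see their loyal equivalent graphs and the proof of their Theorem 2.

**(F4)** Every MAG is equivalent to a reduced MAG containing all its directed edges. Reversing a covered edge gives an equivalent MAG. Any two equivalent reduced MAGs are linked by a sequence of such reversals.

## 3 Problem Definition

Fix a strictly positive distribution $P$ on $\mathbf V$. It is *faithful* to a graph if its conditional independencies are exactly the $m$-separations of the graph. A **faithful model** is a causal model that generates $P$, on a graph to which $P$ is faithful. An **$M$-model** is a faithful model whose graph has MAG $M$.

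**Problem 1.** Given $P$ and a MAG $M$, find the interventional distributions of all $M$-models.

**Problem 2.** Given only $P$, find the interventional distributions of all faithful models.

In each problem we assume that at least one such model exists. This is automatic when $P$ is faithful to a DAG, taken as $M$ in Problem 1. We call a bound *sharp* if it holds in all the models and is attained by one.

## 4 Rearranging the Latent Confounders

We first need a way to check that a modified model still has the right MAG.

**Lemma 1.** *Let $P$ be faithful to $M$. Let $G$ have the same directed edges as $M$ and carry a model generating $P$. Then $G$ has MAG $M$ if and only if:*

**(E)** *for $U,W$ non-adjacent in $M$, no district $\mathbf K$ of $G[An(\{U,W\})]$ has $U,W\in\mathrm{fam}(\mathbf K)$.*

*Proof.* By (F1) and (F2), condition (E) says that pairs non-adjacent in $M$ can be separated in $G$. Adjacent pairs are dependent given every set, so they cannot be separated in $G$. The ancestral relations agree. □

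We call a graph satisfying the hypotheses of Lemma 1 and (E) a *full extension* of $M$. In a full extension,
$$\mathbf K\text{ connected and }W\in\mathbf K\subseteq An(W)\quad\Longrightarrow\quad\mathrm{fam}(\mathbf K)=\mathrm{fam}(W).\tag{2}$$
Indeed, every other vertex of $\mathrm{fam}(\mathbf K)$ is an ancestor of $W$, and is adjacent to $W$ by (E).

**Lemma 2.** *Let $G$ carry a faithful model. Let $M$ be any MAG that is Markov equivalent to $G$ and contains its directed edges. Adding the directed edges of $M$ to $G$ gives a full extension of $M$.*

*Proof.* Let $U,W$ be non-adjacent and let $\mathbf D=An_M(\{U,W\})$, which is also ancestral in $G$. Let $\mathbf K$ be a district of $G[\mathbf D]$, and take $Y\in\mathbf K$ and $X\in pa_M(Y)$.

The set $An_M(Y)\subseteq\mathbf D$ is ancestral in $G$ and contains no child of $Y$. Since $X$ and $Y$ cannot be separated, (F1) applied to this set gives $X\in\mathrm{fam}_G(\mathbf K)$. Thus the added edges do not enlarge $\mathrm{fam}(\mathbf K)$. The rest of $\mathbf D$ separates $U$ and $W$, so by (F1) they are not both in $\mathrm{fam}(\mathbf K)$. □

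In particular, every $M$-model can be viewed as a model on a full extension of $M$. The next lemma removes confounders without changing $P$. Its resampling step is related to the splitting of latent variables in (Evans, 2016).

**Lemma 3.** *If an $M$-model exists, then one exists on a full extension whose bi-directed edges all lie within districts of $M$.*

*Proof.* Start from a model on a full extension $G$. Fix a topological order, and order the districts of $M$ by their last vertices. Call a bi-directed edge of $G$ *crossing* if it joins two different districts of $M$.

The ends of a crossing edge are joined in $M$ by a directed edge $W\to Y$, and $W\in\mathbf I(Y)$ by (F3). The set $\mathbf K$ of Definition 2 has no spouse in $M$ outside itself, since such a spouse would put $W$ and $Y$ in one district. Hence the entire district of $W$ in $M$ lies in $pa(Y)$. In particular, it precedes the district of $Y$.

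Take the first district of $M$ that meets a crossing edge. Inside it, let $\mathbf K$ be a maximal set connected in $G$, and let $\mathbf S$ be the set of spouses of $\mathbf K$ in $G$ that lie outside $\mathbf K$. Every $Y\in\mathbf S$ lies in a later district and has $\mathbf K\subseteq pa(Y)$. Applying (2) to $\mathbf K\cup\{Y\}$ gives $\mathrm{fam}(\mathbf K)\subseteq pa(Y)$.

Let $L$ be the tuple of latent variables feeding $\mathbf K$. They feed only $\mathbf K\cup\mathbf S$. The event $E_z=\{N_{\mathbf K}(z)=z_{\mathbf K}\}$ has positive probability and is determined by $L$ and $z_{\mathrm{fam}(\mathbf K)}$. Introduce a uniform latent variable $L'$ feeding $\mathbf S$, and choose $h$ so that $h(z_{\mathrm{fam}(\mathbf K)},L')$ has the law of $L$ given $E_z$. Let the vertices of $\mathbf S$ use this value in place of $L$.

In both models, the probability of $z$ is $\Pr[E_z]$ times the original probability, given $E_z$, that the other equations hold at $z$. So $P$ is unchanged.

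The new graph loses the bi-directed edges between $\mathbf K$ and $\mathbf S$, and gains those within $\mathbf S$. On an ancestral set disjoint from $\mathbf S$, nothing changes. An ancestral set meeting $\mathbf S$ contains $\mathbf K$, so its new districts refine its old ones. Thus (E) is preserved.

Repeating this for each such $\mathbf K$ removes all crossing edges at the chosen district. It creates crossing edges only between later districts, so the process terminates. □

The last tool is a version of the factorization in (Tian and Pearl, 2002). Given a topological order, let $pre(W)$ be the set of predecessors of $W$. Let $\mathbf S(W)$ be the district of $W$ in $G[pre(W)\cup\{W\}]$.

**Lemma 4.** *In any model on $G$ generating $P$, the vector $N_{\mathbf S(W)}(z)$ is independent of $N_{pre(W)\setminus\mathbf S(W)}(z)$, and*
$$\Pr[N_W(z)=w\mid N_U(z)=z_U\text{ for all }U\in\mathbf S(W)\setminus\{W\}]=P(w\mid z_{pre(W)}).$$

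*Proof.* The two sets are fed by disjoint sets of latent variables. We may therefore extend the condition to all $U\in pre(W)$. It then says that the predecessors of $W$ take the values $z_{pre(W)}$, and on this event $W=N_W(z)$. □

## 5 Bounding Direct Effects

Direct effects on $Y$ compare its distributions when all other variables are set by intervention. Bounds for one confounded mediator are given in (Cai et al., 2008). We treat an arbitrary MAG.

Write $\mathbf I=\mathbf I(Y)$. Choose a topological order that lists $An(Y)$ first, and put
$$q(z)=\prod_{W\in\mathbf I}P(z_W\mid z_{pre(W)}).$$

**Lemma 5.** *Let $W\in\mathbf I$ and $U\in An(Y)$. If $U\leftrightarrow W$ is in $M$, or if $U\in\mathbf I(W)$, then $U\in\mathbf I$.*

*Proof.* In both cases $U$ is adjacent to $Y$, so $U\in pa(Y)$. If $U$ and $W$ share a district of $M[pa(Y)]$, we are done. This covers the first case.

Otherwise $U\in\mathbf I(W)$. Let $\mathbf K$ be the district of $U$ in $M[pa(W)]$, and note that $pa(W)\subseteq pa(Y)$. The spouses of $\mathbf K$ outside $\mathbf K$ are spouses of $W$, so none lies in $pa(Y)$. Hence $\mathbf K$ is also the district of $U$ in $M[pa(Y)]$. Its parents and spouses are parents or spouses of $W$, so they are adjacent to $Y$. □

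**Theorem 1.** *(a) For any MAG $M$, the weight $q(z)$ depends only on $z_{pa(Y)}$. In every $M$-model there is a conditional distribution $\pi$ such that, for all $y$ and $z$,*
$$P(y\mid do(z_{\mathbf V\setminus\{Y\}}))=q(z)\,P(y\mid z_{pa(Y)})+(1-q(z))\,\pi(y\mid z_{pa(Y)}).\tag{3}$$

*(b) Suppose that no vertex of $\mathbf I$ shares a spouse with $Y$, or that $P$ is generated by a model on the graph $M$ itself. Then every $\pi$ occurs in some $M$-model.*

*Proof.* **(a)** Work on a full extension $G$. We claim that $\mathbf S(W)\subseteq\mathbf I$ for all $W\in\mathbf I$. If not, $G$ has a path
$$W=W_0\leftrightarrow\dots\leftrightarrow W_k\leftrightarrow U$$
with all $W_i\in\mathbf I$ and $U\in pre(W)\setminus\mathbf I$.

We show by downward induction that each $W_i$ is an ancestor of $U$. Suppose that $W_{i+1},\dots,W_k$ are. Then $W_i$ and $U$ are adjacent in $M$ by (E). If $W_i\notin An(U)$, the edge is $U\leftrightarrow W_i$ or $U\to W_i$. In the latter case $U\in\mathbf I(W_i)$ by (F3). In both cases Lemma 5 gives $U\in\mathbf I$, which is false. So the induction reaches $W\in An(U)$, contradicting $U\in pre(W)$. This proves the claim.

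Also $\mathbf S(Y)\subseteq\mathbf I\cup\{Y\}$ by (F3). The chain rule and Lemma 4 now give
$$\Pr[N_{\mathbf I}(z)=z_{\mathbf I}]=q(z),\qquad \Pr[N_{\mathbf I}(z)=z_{\mathbf I},\,N_Y(z)=y]=q(z)P(y\mid z_{pa(Y)}).\tag{4}$$
Here we used that in a MAG, $pa(Y)$ separates $Y$ from its other ancestors. Since $\mathrm{fam}(\mathbf I)\subseteq pa(Y)$, both probabilities depend on $z$ only through $z_{pa(Y)}$. The left side of (3) is $\Pr[N_Y(z)=y]$. Take $\pi$ to be the law of $N_Y(z)$ given $N_{\mathbf I}(z)\ne z_{\mathbf I}$, or any law if $q(z)=1$.

**(b)** Under the first hypothesis $\mathbf I$ is a union of districts of $M$, and we start from the model of Lemma 3. Under the second, we start from the model on $M$. In either starting graph, each spouse of $\mathbf I$ outside $\mathbf I$ is a spouse of $Y$.

Let all latent variables feeding $\mathbf I$ also feed $Y$. This adds only the edges $W\leftrightarrow Y$ with $W\in\mathbf I$. Now $Y$ can compute $N_{\mathbf I}(z)$. Let it use its old equation if $N_{\mathbf I}(z)=z_{\mathbf I}$, and draw from $\pi$ otherwise. Without intervention the first case always applies, so $P$ is unchanged. Equation (3) follows from (4).

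In an ancestral set containing $Y$, the district of $Y$ absorbs only districts contained in $\mathbf I$. Its family does not grow, because $\mathrm{fam}(\mathbf I)\subseteq pa(Y)$. So (E) is preserved. □

We can now measure the strength of an edge $X\to Y$. Let $r$ be an assignment to $\mathbf V\setminus\{X,Y\}$, and write $b(y\mid x,r)$ for the first term on the right of (3).

**Corollary 1.** *In every $M$-model, the total variation distance between $P(Y\mid do(x,r))$ and $P(Y\mid do(x',r))$ is at least*
$$\max\Big\{0,\ \sum_y\max\{b(y\mid x,r),\,b(y\mid x',r)\}-1\Big\}.$$
*Under either hypothesis of Theorem 1(b), this bound is sharp. Moreover, $P(Y\mid do(x,r))$ is then free of $x$ for all $r$ in some $M$-model if and only if*
$$\sum_y\max_x b(y\mid x,r)\le1\quad\text{for all }r.\tag{5}$$

*Proof.* The distributions allowed by (3) are those that dominate $b$ pointwise. The distance between distributions $\mu,\mu'$ is $\sum_y\max\{\mu(y),\mu'(y)\}-1$, which gives the bound.

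If the pointwise maximum of the two functions $b$ has mass at least one, choose both distributions below that maximum. Otherwise choose a single distribution above it. Either choice attains the bound. Likewise, one distribution dominates $b(\cdot\mid x,r)$ for all $x$ exactly when (5) holds at $r$. □

Condition (5) extends the instrumental inequality of (Pearl, 1995). It also shows what the labels guarantee. *The MAG alone guarantees that $X$ changes the distribution of $Y$, for some setting of the other variables, exactly when all edges from $pa(Y)$ to $Y$ are pure-causal.*

Indeed, if $\mathbf I=\emptyset$ then $q=1$, and faithfulness gives a nonzero effect. If $\mathbf I\neq\emptyset$, replace each bi-directed edge of $M$ by a binary latent parent and take generic parameters close to uniform. The resulting $P$ is faithful (Meek, 1995). The sum in (5) is close to the reciprocal of the number of assignments to $\mathbf I$, so (5) holds. Thus even a pure-causal and direct-causal edge can have individual effects that cancel at every setting.

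## 6 Bounding Total and Joint Effects

Let $\mathbf A$ be a set of treatments. Let $\mathbf B$ consist of $\mathbf A$ and the heads of all possibly-confounded edges out of $\mathbf A$. We call $\mathbf A$ **tame** if all vertices of $\mathbf B$ are plain. If $M$ is a DAG, every set is tame. For tame $\mathbf A$, transitivity of $\prec$ shows that $W\in\mathbf B$ and $W\prec Y$ imply $Y\in\mathbf B$.

**Definition 3** (Forest and Policy). A *forest* is a partial map $\sigma:\mathbf B\to\mathbf B$ with $W\prec\sigma(W)$. Put
$$\mathbf T(Y)=\{W:\sigma^j(W)=Y\text{ for some }j\ge1\}.$$
A *policy* is a family of conditional distributions $\kappa_Y(\nu_Y\mid z_{pa(Y)},\nu_{\mathbf T(Y)})$, for $Y\in\mathbf B$, such that
$$\kappa_Y(\nu_Y\mid z_{pa(Y)},\nu_{\mathbf T(Y)})=P(\nu_Y\mid z_{pa(Y)})\quad\text{whenever }\nu_{\mathbf T(Y)}=z_{\mathbf T(Y)}.$$

In words, $Y$ sees the natural values $\nu$ of $\mathbf T(Y)$. It follows the data when these agree with the actual values, and is unrestricted otherwise.

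**Theorem 2.** *Let $\mathbf A$ be tame, and put $R(z)=P(z)/\prod_{Y\in\mathbf B}P(z_Y\mid z_{pa(Y)})$. A family $(P_{\mathbf C})_{\mathbf C\subseteq\mathbf A}$ arises from an $M$-model if and only if there are a forest and a policy such that, for all $\mathbf C\subseteq\mathbf A$ and all $z$,*
$$P_{\mathbf C}(z)=R(z)\sum_{\nu}\prod_{Y\in\mathbf B}\kappa_Y(\nu_Y\mid z_{pa(Y)},\nu_{\mathbf T(Y)}).\tag{6}$$
*The sum is over the assignments $\nu$ to $\mathbf B$ that agree with $z$ outside $\mathbf C$.*

*Proof.* **If.** Start from the model of Lemma 3. Its vertices in $\mathbf B$ have only private latent variables, so Lemma 4 gives
$$\Pr[N_W(z)=z_W\text{ for all }W\notin\mathbf B]=R(z).$$

Replace the equations of $\mathbf B$ as follows. Give each $Y\in\mathbf B$ a new uniform latent variable, which feeds $Y,\sigma(Y),\sigma^2(Y),\dots$. Use it to draw $N_Y(z)$ from $\kappa_Y(\cdot\mid z_{pa(Y)},N_{\mathbf T(Y)}(z))$. This is a legal equation: $Y$ sees all parents and latent variables of $\mathbf T(Y)$, so it can recompute their natural values.

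The law of $N_{\mathbf B}(z)$ is the product of the $\kappa_Y$, so (1) gives (6). Taking $\mathbf C=\emptyset$ shows that the model generates $P$.

An ancestral set containing $Y\in\mathbf B$ also contains $\mathbf T(Y)$. Hence each of its districts that meets $\mathbf B$ has the form $\{Y\}\cup\mathbf T(Y)$. The family of this set is $\mathrm{fam}(Y)$, which was already the family of the district $\{Y\}$. So (E) is preserved.

**And only if.** Take a model on a full extension $G$, and a topological order. For plain $Y$, apply (F1) to $pre(Y)\cup\{Y\}$ in both $G$ and $M$. This gives
$$\mathrm{fam}(\mathbf S(Y))=\mathrm{fam}(Y).\tag{7}$$

For $W\in\mathbf B$, let $\sigma(W)$ be the first vertex $Y$ after $W$ with $W\in\mathbf S(Y)$, if there is one. Then $Y$ has a spouse in $\mathbf S(W)$, and $\mathbf S(W)\subseteq An(W)$ by (7). By (E), $W$ and $Y$ are adjacent in $M$. Since $W$ is plain and comes first, the edge is $W\to Y$. Applying (2) to $\mathbf S(W)\cup\{Y\}$ gives $W\prec Y$, and hence $Y\in\mathbf B$. So $\sigma$ is a forest.

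As vertices are added in order, the district containing $W$ changes exactly at $\sigma(W),\sigma^2(W),\dots$. Therefore $\mathbf S(Y)\cap\mathbf B=\{Y\}\cup\mathbf T(Y)$ for $Y\in\mathbf B$, and $\mathbf S(Y)\cap\mathbf B=\emptyset$ for $Y\notin\mathbf B$.

Let $\nu$ be an assignment to $\mathbf V$ that agrees with $z$ outside $\mathbf B$. By Lemma 4,
$$\Pr[N_{\mathbf V}(z)=\nu]=\prod_{Y\in\mathbf V}\Pr\big[N_Y(z)=\nu_Y\ \big|\ N_{\mathbf S(Y)\setminus\{Y\}}(z)=\nu_{\mathbf S(Y)\setminus\{Y\}}\big].$$
For conditions of probability zero we use the uniform distribution, since both sides then vanish.

For $Y\notin\mathbf B$ the factor is $P(z_Y\mid z_{pre(Y)})$. These factors multiply to $R(z)$, because a plain vertex depends on its predecessors only through its parents. For $Y\in\mathbf B$, (7) shows that the factor depends only on $\nu_Y$, $z_{pa(Y)}$ and $\nu_{\mathbf T(Y)}$. Call it $\kappa_Y$. By Lemma 4 these factors form a policy. Setting $\nu=z$ outside $\mathbf C$ and summing over $\nu_{\mathbf C}$ gives (6). □

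For a DAG $M$ we may take $\mathbf A=\mathbf V$, which solves Problem 1 for all interventions at once. Formula (6) is affine in each unrestricted row of the policy. Hence the sharp bounds on any linear contrast are attained with those rows deterministic.

We now specialize to one treatment $X$, with $\{X\}$ tame. The target is $\theta=\sum_z g(z)P_X(z)$ for a real function $g$. Since $z$ includes the value given to $X$, this covers means under $do(x)$ and contrasts between values of $X$.

A *chain* is a sequence $X=Y_0\prec Y_1\prec\dots\prec Y_k$ with $k\ge0$. We write $p_j(z)=P(z_{Y_j}\mid z_{pa(Y_j)})$. Algorithm 1 takes two observational tables for each $Y$: the marginal $P(z_{\mathrm{fam}(Y)})$, and
$$t_Y(z_{\mathrm{fam}(Y)})=P(z_{\mathrm{fam}(Y)})\,E[g\mid z_{\mathrm{fam}(Y)}].$$

**Algorithm 1** Upper Bound($M$, $X$, $g$)

```
 1: best ← −∞
 2: for each chain X = Y_0 ≺ Y_1 ≺ ... ≺ Y_k do
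 3:     w ← t_{Y_k} · (1 − p_0) / (p_0 p_1 ... p_k)
 4:     for j = k down to 1 do
 5:         w ← maximum of w over the values of Y_j
 6:         w ← sum of w over the values of pa(Y_j) \ fam(Y_{j−1})
 7:     end for
 8:     best ← max(best, E[g] + sum of all entries of w)
 9: end for
10: return best
```

The lower bound is obtained by running the algorithm on $-g$ and changing the sign. The inner loop is the backward induction used for dynamic treatment regimes (Murphy, 2003).

**Theorem 3.** *Algorithm 1 is **sound** and **complete**: the values of $\theta$ over all $M$-models form exactly the closed interval between its two bounds.*

*Proof.* Apply Theorem 2 with $\mathbf A=\{X\}$, and let $Y_j=\sigma^j(X)$. Only $Y_1,\dots,Y_k$ can depart from their observed conditional distributions in (6). The term $\nu_X=z_X$ contributes $P(z)$.

We merge the other terms by the perfect-recall argument of (Kuhn, 1953). Put
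$$s_j=\sum_{\nu_X\ne z_X}P(\nu_X\mid z_{pa(X)})\prod_{i=1}^j\kappa_{Y_i}.$$
Then $s_0=1-p_0$. Each $s_j$ is a function of $z_{\mathrm{fam}(Y_j)}$, and summing it over $z_{Y_j}$ gives $s_{j-1}$. So $\pi_j=s_j/s_{j-1}$, taken uniform where $s_{j-1}=0$, is a conditional distribution of $Y_j$ given $pa(Y_j)$. We obtain
$$P_X(z)=P(z)\Big(1+\frac{1-p_0}{p_0}\prod_{j=1}^k\frac{\pi_j}{p_j}\Big).\tag{8}$$
Conversely, every chain and every choice of the $\pi_j$ occur. Take the chain as the forest, and use $\pi_j$ in all unrestricted rows of $\kappa_{Y_j}$.

For a fixed chain, $\theta=E[g]+\sum w\,\pi_1\cdots\pi_k$, where $w$ is the table of line 3 and the sum is over its entries. The factors $\pi_1,\dots,\pi_{k-1}$ are nonnegative functions of $\mathrm{fam}(Y_{k-1})\subseteq pa(Y_k)$. An optimal $\pi_k$ therefore picks a maximizer of $w$ for each value of $pa(Y_k)$. The variables outside $\mathrm{fam}(Y_{k-1})$ can then be summed out. By induction, lines 4–8 compute the maximum for the chain.

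By continuity, the values of $\theta$ for each chain form a closed interval. All these intervals contain the value obtained at $\pi_j=p_j$, so their union is an interval. □

**Theorem 4.** *Algorithm 1 takes $O(n\cdot N^2)$ arithmetic operations, where $N$ is the total size of the input tables.*

*Proof.* Let $N_Y$ be the number of assignments to $\mathrm{fam}(Y)$. A chain ending at $Y$ is determined by a subset of $pa(Y)$, so there are at most $2^{|pa(Y)|}\le N_Y$ candidates. Each is checked and evaluated in $O(n\cdot N_Y)$ operations. Summing over $Y$ gives the claim. □

## 7 Bounding Effects When the MAG Is Unknown

We turn to Problem 2. That reduced MAGs suffice for bounding effects is observed in (Bellot, 2024). Sharpness needs a further argument, because $P$ may be faithful to a MAG without having a model for it.

**Theorem 5.** *Suppose that $P$ has a faithful model, and consider the reduced MAGs to which $P$ is faithful.*

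*(a) If $\mathbf A$ is tame in each of them, the families $(P_{\mathbf C})_{\mathbf C\subseteq\mathbf A}$ of faithful models are exactly those given by (6) for these MAGs.*

*(b) If in each of them no vertex of $\mathbf I(Y)$ shares a spouse with $Y$, the distributions $P(y\mid do(z_{\mathbf V\setminus\{Y\}}))$ of faithful models are exactly those given by (3) for these MAGs.*

The hypothesis of (a) holds if the PAG has no bi-directed edge at $\mathbf A$ or its neighbors. That of (b) holds if the PAG has none at $Y$. If $P$ is faithful to a DAG, both always hold, and the reduced MAGs are the DAGs of its equivalence class.

*Proof.* By (F4) and Lemma 2, every faithful model can be viewed as an $M$-model for a reduced $M$. This gives one inclusion. It also gives a reduced MAG $M_0$ that has a model.

Let $M$ be any reduced MAG of the class, and take a sequence of covered reversals from $M_0$ to $M$. The ends of a covered edge are either both plain, or both non-plain and in one district. Reversing the edge changes only the parent sets of its ends. We may therefore perform all reversals between plain vertices first, reaching a reduced MAG $M'$. The remaining reversals lead from $M'$ to $M$.

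Reversing a covered edge $U\to W$ between plain vertices preserves the existence of a model. By Lemma 3 we may assume that $U$ and $W$ have only private latent variables. Refactorize $P(u,w\mid z_{pa(U)})$ in the opposite order. This preserves $P$. Replace each bi-directed edge of the graph by a latent parent; in the resulting DAG, $U\to W$ is covered, so its reversal preserves all separations (Chickering, 1995). Thus an $M'$-model exists, and Theorems 1 and 2 apply to $M'$.

It remains to see that the formulas for $M'$ and $M$ agree. In (a), the set $\mathbf B$ and formula (6) are determined by the parent sets of plain vertices, which agree.

In (b), $\mathbf I(Y)$ is the union of the districts $\mathbf K$ with $\mathrm{fam}(\mathbf K)\subseteq pa(Y)$. A non-plain reversal cannot involve $Y$, because a covered edge into $Y$ is possibly-confounded and its ends share their spouses. Such a reversal preserves all districts and their families. Hence it preserves $pa(Y)$ and $\mathbf I(Y)$.

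Since $\mathbf I(Y)$ is a union of districts, the product $q$ is the same for all topological orders. To see this, swap two consecutive vertices not joined by a directed edge. If both or neither lie in $\mathbf I(Y)$, the product is unchanged by the chain rule. Otherwise they lie in different districts, and by (F1) they are independent given their predecessors.

Finally, choose an order in which the ends of the covered edge are consecutive, and swap them. Both or neither lie in $\mathbf I(Y)$, so the reversal preserves $q$. □

An equivalence class can contain exponentially many DAGs. For one treatment we need not list them.

Let $P$ be faithful to a DAG. We use the following properties of its essential graph (Andersson et al., 1997). It has no partially directed cycle. Its undirected components $\tau$ are chordal, and all vertices of $\tau$ have the same parents $Pa(\tau)$ outside $\tau$. The DAGs of the class arise by orienting each component separately, without cycles or unshielded colliders. By maximum cardinality search, any clique of a component can be placed first, in any order.

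A *stack* is a sequence of nonempty cliques $\mathbf K_1,\dots,\mathbf K_l$ in distinct components $\tau_1,\dots,\tau_l$, such that
$$X\in\mathbf K_1\qquad\text{and}\qquad\mathbf K_i\cup Pa(\tau_i)\subseteq Pa(\tau_{i+1}).$$
Place each $\mathbf K_i$ first in its component, with $X$ first in $\mathbf K_1$. The vertices of the stack then form a chain in a DAG of the class.

**Theorem 6.** *Let $P$ be faithful to a DAG. Run Algorithm 1 over one such chain for each stack. The values of $\theta$ over all faithful models, with any latent variables, form exactly the closed interval between the resulting bounds. Given the tables for any one DAG of the class, this takes $O(n\cdot N^2)$ arithmetic operations.*

*Proof.* By Theorem 5 and the proof of Theorem 3, the possible $P_X$ are those of the form (8), for a chain in some DAG of the class. We show that each of them also arises from a stack.

Let the chain visit the components $\tau_1,\dots,\tau_l$ in turn. Let $\mathbf K_i$ consist of its last vertex in $\tau_i$ and that vertex's parents in $\tau_i$. This is a clique, because $\tau_i$ has no unshielded collider. The families along the chain are nested and there is no partially directed cycle, so the $\mathbf K_i$ form a stack.

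Expand $r_i=P(z_{\mathbf K_i}\mid z_{Pa(\tau_i)})$ by the chain rule, in the order of the DAG. The factor of each $Y_j\in\tau_i$ is $p_j$. Obtain $\rho_i$ from $r_i$ by replacing $p_0$ with $1-p_0$, and each other $p_j$ with $\pi_j$. Then (8) reads
$$P_X=P\cdot\Big(1+\prod_i\rho_i/r_i\Big).$$

For $i\ge2$, $\rho_i$ is a conditional distribution of $\mathbf K_i$ given $Pa(\tau_i)$. The function $\rho_1$ is nonnegative, and its sum over $\mathbf K_1\setminus\{X\}$ is $1-P(z_X\mid z_{Pa(\tau_1)})$. Normalize $\rho_1$ by this sum, and factorize each $\rho_i$ in the order of the stack. The result is (8) for the chain of the stack.

All stacks give $X$ the parent set $Pa(\tau_1)$. Their intervals therefore share the value at $\pi_j=p_j$, and the union is an interval.

Finally, a stack is determined by the union of its cliques, which is itself a clique. Let $Y$ be its last vertex in the input DAG. All variables needed for the stack lie in $\mathrm{fam}(Y)$, so the count in Theorem 4 applies. □

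In the example of Section 1, the stacks are $\{X\}$ and $\{X,W_i\}$. So one $W_i$ has an effect anywhere in $[-1/4,3/4]$, while the others have effect $1/2$. Averaging gives the stated interval.

## 8 Limits of Efficient Computation

Algorithm 1 assumes a single, tame treatment. Neither assumption can simply be dropped, unless P = NP.

**Theorem 7.** *Computing the supremum of an interventional mean over all $M$-models is NP-hard, even when the full table of $P$ is given, in each of these cases:*

*(a) two treatments, in a fixed DAG with six vertices;*

*(b) one treatment, in a fixed MAG with five vertices and one bi-directed edge.*

*Proof.* Let $c\neq0$ be an $m\times m$ integer matrix with $m\ge2$. Let $\|c\|$ be the maximum of $\sum c_{ij}\alpha_i\beta_j$ over $\alpha,\beta\in[-1,1]^m$. It is attained at sign vectors and is NP-hard to compute (Alon and Naor, 2006).

In both cases the treatments are fair bits, $O_1,O_2$ are uniform on $\{1,\dots,m\}$, and $Y_1,Y_2\in\{\pm1\}$. The outcome is $g=c_{O_1O_2}Y_1Y_2$, and all treatments are set to $1$.

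**(a)** Let $M$ consist of $X_i\to Y_i\leftarrow O_i$ for $i=1,2$. Let $Y_i$ have mean $1/2$ if $(X_i,O_i)=(0,1)$, and mean $0$ otherwise. This distribution is faithful to $M$.

By Theorem 2, the two components remain independent under the intervention. The mean of $Y_i$ given $O_i$ can be any function with values in $[-1/2,1/2]$. Hence the supremum is $\|c\|/(4m^2)$.

**(b)** Let $M$ consist of $X\to Y_1\leftarrow O_1$ and $Y_1\leftrightarrow Y_2\leftarrow O_2$. Let $a$ be the indicator of $(x,o_1)=(0,1)$, and $d$ the indicator of $o_2=1$. Put $\varepsilon=1/(4\sum|c_{ij}|)$ and
$$P\ \propto\ 1+\varepsilon(ay_1+dy_2+y_1y_2).$$

We first check that all $m$-connected pairs are dependent. Summing out a root replaces $a$ or $d$ by its average, and summing out $Y_i$ deletes the terms containing $y_i$.

- The conditional mean of $Y_1$ is $\varepsilon(a+y_2)/(1+\varepsilon dy_2)$, and symmetrically for $Y_2$. This covers the pairs consisting of a root and a $Y_i$.
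- The table of $(Y_1,Y_2)$ has rank two, since $\varepsilon\ne\varepsilon^2ad$.
- The table of two $m$-connected roots is a positive constant plus a nonzero multiple of $a$, or a sum of two nonconstant functions of one variable each. Both have rank two.

To generate $P$, let $Y_1,Y_2$ share a fair sign $s$ and a random mode. Three modes have probability $\varepsilon$ each: in the first, $Y_1=1$ if $a=1$; in the second, $Y_2=1$ if $d=1$; in the third, $Y_1=Y_2=s$. In the remaining mode $Y_2=s\beta_{O_2}$, where $\alpha,\beta$ are optimal sign vectors. All unspecified values are independent fair signs.

Now let $Y_1$ also see the natural value of $X$, which leaves the MAG unchanged. When that value differs from the actual one, let $Y_1=s\alpha_{O_1}$ in the last mode, and let $Y_1$ be an independent fair sign in the other modes. In this model,
$$\Delta:=2m^2\big(E[g\mid do(X=1)]-E[g\,\mathbf 1\{X=1\}]\big)=(1-3\varepsilon)\|c\|\ge\|c\|-\tfrac34.$$

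In an arbitrary $M$-model, each latent variable feeds only pairwise adjacent vertices of $M$. Condition on the latent variables shared by $Y_1,Y_2$, and on the natural value of $X$ being $0$. Under the intervention, $(O_1,Y_1)$ and $(O_2,Y_2)$ are then independent, and $O_1,O_2$ are uniform. Hence $\Delta\le\|c\|$. Rounding up the supremum of $\Delta$ recovers $\|c\|$. □

## 9 Conclusion

Possibly-confounded edges determine how much freedom latent variables have to alter a causal effect. For a positive discrete distribution faithful to a DAG, we described that freedom exactly, without assuming Causal Sufficiency or knowledge of the graph. The description gives closed-form sharp bounds on direct effects, and a polynomial-time algorithm for the sharp bounds on the effect of one treatment.

For general MAGs and PAGs the description is exact under local conditions on the bi-directed edges. When those conditions fail, the direct-effect bounds remain valid, but we do not claim that they are always sharp. Theorem 7 shows that an efficient exact method for all total effects is unlikely to exist.

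## References

N. Alon and A. Naor. 2006. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35(4):787–803.

S. A. Andersson, D. Madigan, and M. D. Perlman. 1997. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25(2):505–541.

A. Bellot. 2024. Towards bounding causal effects under Markov equivalence. In *UAI*.

A. Bellot. 2026. A graphical criterion for linear causal bounds. arXiv:2611.33950.

G. Borboudakis, S. Triantafillou, and I. Tsamardinos. 2012. Tools and algorithms for causally interpreting directed edges in maximal ancestral graphs. In *PGM*.

Z. Cai, M. Kuroki, J. Pearl, and J. Tian. 2008. Bounds on direct effects in the presence of confounded intermediate variables. *Biometrics*, 64:695–701.

L. Chen and J. M. Mooij. 2026. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.

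D. M. Chickering. 1995. A transformational characterization of equivalent Bayesian network structures. In *UAI*.

G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. 2024. An automated approach to causal inference in discrete settings. *J. Amer. Statist. Assoc.*, 119.

R. J. Evans. 2016. Graphs for margins of Bayesian networks. *Scand. J. Statist.*, 43(3):625–648.

A. Jaber, J. Zhang, and E. Bareinboim. 2019. Causal identification under Markov equivalence: Completeness results. In *ICML*.

H. W. Kuhn. 1953. Extensive games and the problem of information. In *Contributions to the Theory of Games II*.

M. H. Maathuis, M. Kalisch, and P. Bühlmann. 2009. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37(6A):3133–3164.

D. Malinsky and P. Spirtes. 2017. Estimating bounds on causal effects in high-dimensional and possibly confounded systems. *Int. J. Approx. Reason.*, 88:371–384.

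C. F. Manski. 1990. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2):319–323.

C. Meek. 1995. Strong completeness and faithfulness in Bayesian networks. In *UAI*.

S. A. Murphy. 2003. Optimal dynamic treatment regimes. *J. Roy. Statist. Soc. B*, 65(2):331–355.

J. Pearl. 1995. On the testability of causal models with latent and instrumental variables. In *UAI*.

T. Richardson. 2003. Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.*, 30(1):145–157.

T. Richardson and J. M. Robins. 2013. Single world intervention graphs (SWIGs). CSSS Working Paper 128, University of Washington.

T. Richardson and P. Spirtes. 2002. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030.

J. Tian and J. Pearl. 2002. A general identification condition for causal effects. In *AAAI*.

J. Zhang. 2008. Causal reasoning with ancestral graphs. *J. Mach. Learn. Res.*, 9:1437–1474.

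J. Zhang and P. Spirtes. 2005. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *UAI*.
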